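# A short proof of the modular translation from team semantics to SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durand, Kontinen and Väänänen showed that a fixed first-order formula with dependency atoms, under lax team semantics on finite structures, compiles in logarithmic space into a propositional formula describing its satisfying teams. A table gives the types of clauses that each operator contributes, and their proof uses fifteen translation rules. We derive the theorem, with all its clause types, from two clause schemes. The refined rules become propositional simplifications in three variables and need no semantic argument of their own. The table also has two entries for block disjunction, which lies outside the logics named in the theorem. We prove the entry that assumes a known team and refute the other.

## 1 Introduction

A language for describing data is most useful when the form of a formula tells us how hard it is to evaluate. This is delicate in team semantics, where formulas are evaluated on sets of assignments and atoms express dependence [Vää07], independence [GV13], or inclusion and exclusion [Gal12]. Model checking can be NL-complete for a disjunction of two dependence atoms and NP-complete for three [Kon13]. Yet it is in PTIME for every formula of inclusion logic [GH13].

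Durand, Kontinen and Väänänen [DKV22] explain many such bounds by one theorem. It translates a formula into SAT one subformula at a time and records which pieces are Horn, dual-Horn, 2-CNF, and so on. Their proof designs a rule for each of fifteen cases. The sharper rules depend on first-order side formulas, on teams computable in advance, and on downward closure. Each of them needs its own justification within the induction.

**Contributions of the paper.** We give a shorter proof of the whole theorem. One clause scheme covers the connectives and quantifiers, and a second covers the atoms and first-order formulas. Correctness is proved once, before any special case is considered.

The sharper clause types then follow from one observation. At a given tuple, a binary connective involves only three propositional variables. A first-order argument lets us eliminate one of them, and a known team lets us fix another. Either step leaves 2-CNF, and for a disjunction the two steps together leave unit clauses. No closure property of the dependency atoms is used, so the unit-clause entry holds without its downward-closure hypothesis.

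The ingredients are not new. The variables and basic clauses are, up to notation, those of [DKV22]. They extend the dual-Horn translation of inclusion logic in [DKRV22] and follow the pattern of Tseitin's encoding [Tse68]. Our witnesses are essentially the winning strategies in Grädel's model-checking games [Grä13]; see also [HW19]. The common format for atoms is that of embedded dependencies [AHV95], and variable elimination goes back to [DP60]. Our contribution is to derive the refined table from the basic encoding, which makes the additional rules unnecessary. All comparisons are with the April 2022 version of [DKV22], and we use none of its results.

**Organization of the paper.** Section 2 fixes notation. Section 3 states and proves the theorem. Section 4 recovers two tractability results and settles the entries for block disjunction.

## 2 Preliminaries

### 2.1 Team-based logics

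Structures $\mathfrak A$ have a finite nonempty domain $A$, and formulas are in negation normal form. A *team* is a set of assignments with a common domain. We use the lax semantics, under which a team $X$ satisfies

- a literal, if every $s\in X$ does;
- $\theta_1\wedge\theta_2$, if it satisfies both conjuncts;
- $\theta_1\vee\theta_2$, if $X=X_1\cup X_2$ with $X_i$ satisfying $\theta_i$;
- $\forall x\,\theta$, if $\{s(a/x):s\in X,\ a\in A\}$ satisfies $\theta$;
- $\exists x\,\theta$, if $\{s(a/x):s\in X,\ a\in F(s)\}$ satisfies $\theta$ for some choice of nonempty sets $F(s)\subseteq A$.

First-order formulas, denoted by $\alpha$, are *flat*: a team satisfies $\alpha$ exactly when all its members do [Vää07, Gal12]. Flatness and the usual definitions of the dependency atoms all have the form

$$\text{for all } s_1,\dots,s_m\in X \text{ satisfying }\beta,\text{ some } t\in X \text{ satisfies }\gamma. \tag{1}$$

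The parameters are as follows, with $s,s'$ standing for $s_1,s_2$.

| Formula | $m$ | $\beta$ | $\gamma$ |
|---|---|---|---|
| first-order $\alpha$ | 1 | $s$ fails $\alpha$ | false |
| inclusion $\bar x\subseteq\bar y$ | 1 | true | $t(\bar y)=s(\bar x)$ |
| anonymity $\bar x\,\Upsilon\,\bar y$ | 1 | true | $t(\bar x)=s(\bar x)$, $t(\bar y)\ne s(\bar y)$ |
| dependence ${=}(\bar x,y)$ | 2 | $s(\bar x)=s'(\bar x)$, $s(y)\ne s'(y)$ | false |
| exclusion $\bar x\mid\bar y$ | 2 | $s(\bar x)=s'(\bar y)$ | false |
| independence $\bar x\perp_{\bar u}\bar z$ | 2 | $s(\bar u)=s'(\bar u)$ | $t(\bar x\bar u)=s(\bar x\bar u)$, $t(\bar z)=s'(\bar z)$ |

The constancy atom ${=}(y)$ is the dependence atom with $\bar x$ empty. We write $\mathrm{FO}(\mathscr S)$ for first-order logic extended by any selection $\mathscr S$ of these atoms. A formula is *downward closed* if satisfaction passes to subteams.

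**Block disjunction.** A subteam $Y\subseteq X$ is an *$x$-block* of $X$ if $s\in Y$, $t\in X$ and $s(x)=t(x)$ imply $t\in Y$. The connective $\vee^b_x$ of [DKV22] is defined like $\vee$, except that both parts must be $x$-blocks. It does not belong to $\mathrm{FO}(\mathscr S)$ and is used only in Section 4.2.

### 2.2 Classes of propositional formulas

A CNF formula has type

- **U** if each clause has one literal;
- **2C** if each clause has at most two literals;
- **H** (Horn) if each clause has at most one positive literal;
- **DH** (dual-Horn) if each clause has at most one negative literal;
- **I2C** if it has types 2C, H and DH.

Type **DH$_1$**, the class 1-EDH of [DKV22], consists of conjunctions of unit clauses and of constraints

$$p\to q_1\vee\dots\vee q_k\qquad\text{or}\qquad p\leftrightarrow q_1\vee\dots\vee q_k\qquad(k\ge1).$$

Here each variable may be the left side of at most one constraint, and may occur on the right of at most one equivalence.

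## 3 Translating team-based logics to SAT

Fix $\varphi\in\mathrm{FO}(\mathscr S)$ and a list of $r$ variables containing its free variables. Subformulas are understood as occurrences. The *leaves* are the dependency atoms and the maximal first-order subformulas. We do not descend below leaves, since the subformulas there will contribute no clauses. The subformulas above the leaves are *compound*, and none of them is first-order.

If $\psi$ lies under $d$ quantifiers, a *tuple at $\psi$* is an element of $A^{r+d}$. It lists the values of the $r$ variables and then those of the $d$ quantified ones, outermost first. It represents the assignment in which each variable takes its last listed value. A set of tuples satisfies $\psi$ if the team it represents does.

**Definition 1.** A *witness* for $X\subseteq A^r$ gives each subformula $\psi$ a set $Y_\psi$ of tuples at $\psi$, so that $Y_\varphi=X$, every leaf is satisfied by its set, and

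$$
\begin{aligned}
Y_\psi&=Y_{\theta_1}\cup Y_{\theta_2} &&\text{if }\psi=\theta_1\vee\theta_2,\\
Y_\psi&=\{s: sa\in Y_\theta\text{ for some }a\in A\} &&\text{if }\psi=\exists x\,\theta,\\
Y_\psi&=Y_{\theta_1}=Y_{\theta_2} &&\text{if }\psi=\theta_1\wedge\theta_2,\\
Y_\psi\times A&=Y_\theta &&\text{if }\psi=\forall x\,\theta.
\end{aligned}\tag{2}
$$

Some entries in [DKV22] assume that the team at a subformula is logspace computable from $\mathfrak A$ and $X$. We make this precise as follows.

**Definition 2.** The teams at a given collection of compound subformulas $\psi$ are *known* if there are sets $K_\psi$, computable in logarithmic space from $(\mathfrak A,X)$, with the following property. Whenever $\mathfrak A\models_X\varphi$, some witness for $X$ has $Y_\psi=K_\psi$ throughout the collection.

**Theorem 3** ([DKV22]). *Fix $\varphi$ and $r$ as above. Assign to each subformula an applicable row of Figure 1 that is not marked* **L**. *There is a logspace algorithm that, given $\mathfrak A$, outputs a formula*

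$$\Psi=\exists p_1\dots\exists p_n\bigwedge_{\psi}F_\psi$$

*over the free variables $X[s]$, $s\in A^r$, with the following properties.*

*(a) For every team $X\subseteq A^r$, we have $\mathfrak A\models_X\varphi$ if and only if $\Psi$ holds when exactly the $X[s]$ with $s\in X$ are true.*

*(b) Each $F_\psi$ has all the types starred in the first five type columns of its row. In row 7 it is a DNF of polynomial size.*

*(c) For any collection of subformulas whose rows are starred in the last column, one may require instead of (b) that the conjunction of their $F_\psi$ have type* DH$_1$.

*If $X$ is part of the input, rows marked* **L** *may also be assigned, to subformulas whose teams are known. Then (b) and (c) still hold, and (a) holds for that $X$.*

| Row | Subformula | U | I2C | 2C | H | DH | DH$_1$ |
|---|---|:-:|:-:|:-:|:-:|:-:|:-:|
| 1 | $\alpha$ | ⋆ | ⋆ | ⋆ | ⋆ | ⋆ | ⋆ |
| 2 | inclusion | | | | | ⋆ | ⋆ |
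| 3 | anonymity | | | | | ⋆ | ⋆ |
| 4 | dependence | | | ⋆ | ⋆ | | |
| 5 | exclusion | | | ⋆ | ⋆ | | |
| 6 | independence | | | | | | |
| 7 | constancy (DNF) | | | | | | |
| 8 | $\exists x\,\theta$ | | | | | ⋆ | ⋆ |
| 9 | $\theta_1\vee\theta_2$ | | | | | ⋆ | ⋆ |
| 10 | $\forall x\,\theta$ | | ⋆ | ⋆ | ⋆ | ⋆ | |
| 11 | $\theta_1\wedge\theta_2$ | | ⋆ | ⋆ | ⋆ | ⋆ | |
| 12 | $\alpha\wedge\theta$ | | ⋆ | ⋆ | ⋆ | ⋆ | ⋆ |
| 13 | $\alpha\vee\theta$ | | ⋆ | ⋆ | ⋆ | ⋆ | ⋆ |
| 14 | **L**, $\theta_1\vee\theta_2$ | | | ⋆ | | ⋆ | ⋆ |
| 15 | **L**, $\alpha\vee\theta$ | ⋆ | ⋆ | ⋆ | ⋆ | ⋆ | ⋆ |

*Figure 1: Clause types. The order of the arguments of a connective is immaterial.*

These are all the rows of the original table that concern $\mathrm{FO}(\mathscr S)$, with the same stars. In the original, row 15 also requires $\theta$ to be downward closed.

The original statement lists $r$ among the inputs. Since $\Psi$ has $|A|^r$ free variables, its space bound must be read either for fixed $r$ or relative to $|A|^r$. Our algorithm is uniform in $r$ and meets both readings: on inputs of length $N$ it uses space $O(\log N+r\log|A|)$.

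**Example 4.** For $P(x)\vee x\subseteq y$, let $e_s$ and $q_s$ say that $s$ goes to the left and to the right disjunct. We write

$$X[s]\leftrightarrow e_s\vee q_s,\qquad \neg e_s\ \text{ if } s(x)\notin P,\qquad q_s\to\bigvee_{t(y)=s(x)}q_t .$$

Eliminating $e_s$ turns the first two constraints into $q_s\to X[s]$ if $s(x)\in P$, and into $X[s]\leftrightarrow q_s$ otherwise. This is row 13. If $X$ is given, these reduce to unit clauses, which is row 15.

### 3.1 Proof of Theorem 3

**Lemma 5.** *$\mathfrak A\models_X\varphi$ if and only if $X$ has a witness. The same holds for any subformula and any set of tuples at it, with witnesses restricted to its subtree.*

*Proof.* For a leaf there is nothing to prove. For compound $\psi$, a set $Y_\psi$ satisfies $\psi$ exactly when its immediate subformulas are satisfied by sets related to $Y_\psi$ as in (2). This restates the semantics on tuples. In one direction, a splitting or a choice $F$ made on assignments pulls back to the tuples representing them. In the other, sets related by (2) represent teams related as the semantics requires. For $\exists$, take $F(\sigma)$ to consist of all $a$ such that $sa\in Y_\theta$ for some $s$ representing $\sigma$. Distinct immediate subformulas have disjoint subtrees, so the lemma follows by induction. ∎

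**The two schemes.** Take a variable $Y_\psi[s]$ for each subformula $\psi$ and tuple $s$ at $\psi$, with $Y_\varphi[s]=X[s]$. Truth assignments then correspond to families $(Y_\psi)$. For compound $\psi$, the *children* of $Y_\psi[s]$ are $Y_{\theta_1}[s]$ and $Y_{\theta_2}[s]$ at a connective, and the $Y_\theta[sa]$, $a\in A$, at a quantifier. No variable has two parents.

Read tuple by tuple, the equations (2) are conjunctions of *gates*

$$p\leftrightarrow q_1\vee\dots\vee q_k. \tag{G}$$

At $\vee$ and $\exists$, each variable $p=Y_\psi[s]$ has one gate, with all its children on the right. At $\wedge$ and $\forall$, it has a gate with $k=1$ for each child.

At a leaf $\psi$, condition (1) is the conjunction of the clauses

$$Y_\psi[s_1]\wedge\dots\wedge Y_\psi[s_m]\ \to\bigvee_{t\,:\,\gamma(s_1,\dots,s_m,t)}Y_\psi[t] \tag{C}$$

over all tuples $s_1,\dots,s_m$ satisfying $\beta$.

Let $F_\psi$ be the conjunction of the gates or clauses of $\psi$. The models of $\bigwedge_\psi F_\psi$ are exactly the witnesses. After we quantify all variables other than the $X[s]$, Lemma 5 gives (a).

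A gate consists of the clauses $p\to q_1\vee\dots\vee q_k$ and $q_i\to p$. It is therefore DH, and it is I2C when $k=1$. This gives rows 8–11 of (b). A clause (C) has at most $m$ negative literals, and it has no positive literal when $\gamma$ is false. This gives rows 1–6. For row 7, write $F_\psi$ in the equivalent form

$$\bigvee_{a\in A}\ \bigwedge_{s\,:\,s(y)\ne a}\neg Y_\psi[s].$$

**Eliminating a variable.** Let $\psi$ be $\alpha\wedge\theta$ or $\alpha\vee\theta$, and put $p=Y_\psi[s]$, $e=Y_\alpha[s]$ and $q=Y_\theta[s]$. The variable $e$ is existentially quantified. It occurs only in the gates of $p$ and, if $s$ fails $\alpha$, in the clause $\neg e$. Eliminating $e$ leaves $F_\alpha$ empty and replaces the gates of $p$ by the following formulas.

| | $\alpha\wedge\theta$ | $\alpha\vee\theta$ |
|---|:-:|:-:|
| $s$ satisfies $\alpha$ | $p\leftrightarrow q$ | $q\to p$ |
| $s$ fails $\alpha$ | $(p\leftrightarrow q)\wedge\neg p$ | $p\leftrightarrow q$ |

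All four are I2C, which gives rows 12 and 13. Neither $\psi$ nor $\theta$ is first-order, so $p$ and $q$ are never eliminated themselves.

**Fixing a variable.** If $\psi$ is assigned a row marked **L**, add to $F_\psi$ the unit clauses expressing $Y_\psi=K_\psi$. By Definition 2 this preserves (a) for the given $X$. Keep these clauses and substitute their values into the rest of $F_\psi$.

The gate $p\leftrightarrow q_1\vee q_2$ becomes $q_1\vee q_2$ or $\neg q_1\wedge\neg q_2$, which gives row 14. A formula in the right column of the table above becomes $q$, $\neg q$ or true, which gives row 15. This proves (b).

**The last column.** For the subformulas selected in (c), skip the elimination in row 13 and the substitution in row 14. Every non-unit constraint of a selected $\psi$ is then either a gate or a clause (C) with $m=1$. Its left side is a variable $Y_\psi[s]$, and each such variable is the left side of at most one constraint. The right side of an equivalence contains only children of its left side. Since no variable has two parents, the conjunction has type DH$_1$.

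**Space.** There are constantly many subformulas. To print $F_\psi$, the algorithm loops over at most three tuples of length $r+O(1)$. It compares coordinates, tests membership in $K_\psi$ where needed, and evaluates fixed first-order formulas with one counter per quantifier. This takes the stated space and completes the proof. ∎

**Remark 6** (sources of known teams). The teams for which [DKV22] uses the **L** rows satisfy Definition 2. Put $K_\varphi=X$ and descend from the root as follows, stopping where no case applies.

- Through $\wedge$, pass $K_\psi$ to both arguments.
- Through $\forall$, pass $K_\psi\times A$.
- At $\alpha\vee\theta$ with $\theta$ downward closed, pass $K_\alpha=\{s\in K_\psi: s\text{ satisfies }\alpha\}$ and $K_\theta=K_\psi\setminus K_\alpha$.

These sets are first-order definable from $X$, hence logspace computable. If $K_\psi$ satisfies $\psi$, the sets passed down satisfy their formulas. In the last case this is because $K_\theta$ lies in the $\theta$-part of every valid splitting. Applying Lemma 5 where the descent stops gives a witness that agrees with all the $K_\psi$.

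**Remark 7.** Substitution also supplies clauses missing from rule $(\vee.3)$ of [DKV22], which corresponds to row 14. That rule omits $\neg q_1\wedge\neg q_2$ for tuples outside the team. Without them, $x\subseteq y\vee x\subseteq y$ would be accepted on the team $\{(0,1)\}$, by giving both disjuncts all of $A^2$.

## 4 Consequences and limits of the translation

### 4.1 Tractable fragments

We recover two applications from [DKV22]. Consider formulas built from first-order formulas and dependence and exclusion atoms by $\wedge$, $\vee$ and $\forall$. Give first-order formulas *width* 0 and dependency atoms width 1. Widths are added at $\vee$, maximized at $\wedge$, and unchanged by $\forall$.

**Corollary 8** ([DKV22]). *Model checking a fixed formula is in* PTIME *if its only dependency atoms are inclusion, anonymity and constancy atoms. It is in* NL *if the formula is built as above and has width at most 2.*

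*Proof.* Add unit clauses describing the input team. In the first case, every $F_\psi$ is dual-Horn apart from constantly many DNFs with $|A|$ terms each. Trying all combinations of terms gives polynomially many dual-Horn instances, each decidable in polynomial time.

In the second case, a disjunction with no first-order argument already has width 2. Every disjunction above it therefore has a first-order argument. All subformulas are downward closed, by induction, so Remark 6 shows that the teams at such disjunctions are known. Use row 14 for them and row 13 for the other disjunctions. The result is an instance of 2-SAT, which is in NL. ∎

### 4.2 The case of block disjunction

The table of [DKV22] has two further rows, which go beyond the logics in the theorem. They list $\vee^b_x$ as DH in general, and as 2C and DH when the team is known. The second entry is correct.

**Proposition 9.** *Theorem 3 extends to formulas containing block disjunctions $\psi=\theta_1\vee^b_x\theta_2$, with $F_\psi$ in 3-CNF. If $X$ is part of the input and the team at $\psi$ is known, $F_\psi$ can be taken to have types* 2C *and* DH.

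*Proof.* Count $\psi$ as compound. In Definition 1, treat it as a disjunction and also require each $Y_{\theta_i}$ to be an $x$-block of $Y_\psi$. Lemma 5 still holds, because passing between tuples and assignments preserves blocks in both directions. The new condition is expressed by

$$Y_{\theta_i}[s]\wedge Y_\psi[t]\to Y_{\theta_i}[t]\qquad(i=1,2,\quad s(x)=t(x)).$$

These clauses and the gates are in 3-CNF. Fixing $Y_\psi$ turns each new clause into an implication between two variables, or into true. The gates simplify as in row 14. ∎

The first entry is false.

**Proposition 10.**

*(i) If $|A|\ge2$, no existentially quantified dual-Horn formula satisfies Theorem 3(a) for $(x=y)\vee^b_x(x\ne y)$.*

*(ii) Model checking is* NP*-complete for*

$$\exists u\,\exists v\,\bigl(R(c,u,v)\wedge(P(v)\vee^b_u\neg P(v))\bigr).$$

*Proof.* (i) The models of a dual-Horn formula are closed under pointwise disjunction, and existential quantification preserves this. The teams it describes are therefore closed under unions. Let $0,1$ be distinct elements of $A$. Both $\{(0,0)\}$ and $\{(0,1)\}$ satisfy the block disjunction. Their union does not, since its only nonempty $x$-block is the whole team, which satisfies neither disjunct.

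(ii) Membership follows from Proposition 9. For hardness, take a CNF formula and let $A$ consist of its clauses, its variables, and the signs $0,1$. Let $R(c,u,v)$ say that clause $c$ contains variable $u$ with sign $v$, and put $P=\{1\}$. Let the team range over all clauses as values of $c$.

The quantifiers and the first conjunct choose at least one literal from every clause. The block disjunction holds exactly when no variable is chosen with both signs. Such a choice exists if and only if the CNF formula is satisfiable. ∎

Thus the dual-Horn and PTIME claims in Section 4.1 of [DKV22] cannot be kept for block disjunction. The former fails by (i), and the latter would imply $\mathrm{P}=\mathrm{NP}$ by (ii). Neither point affects the theorem for $\mathrm{FO}(\mathscr S)$.
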